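# Audited Elimination for Contextual Bandits with Linear Payoff Functions: Tight Regret at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits in which $K$ actions share one $d$-dimensional context and each action has its own linear payoff function. For this problem, Chou et al. (2014) proved a regret bound of $\mathcal O(\sqrt{dKT\ln^3(KT/\delta)})$ with probability $1-\delta$. Bounds of this kind require all reward estimates to be accurate at once, so the price of confidence is multiplied by the dimension. We propose SupLinAudit, an algorithm that tolerates inaccurate estimates and limits their total damage through random audits. For all $d$, $K$, $T$ and $\delta$, its regret is, with probability $1-\delta$,

$$\mathcal O\Big(\sqrt{KT\big(D+\ln\tfrac1\delta\big)}\Big),\qquad D=\min\Big\{d\ln(2K)\ln\Big(e+\tfrac{T}{d(d+K)}\Big),\ \sqrt{T\ln(2K)}\Big\}.$$

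The confidence term is thus free of the dimension, and the bound stops growing once $d$ exceeds $\sqrt T$. We prove that the bound is optimal for all parameter values up to the logarithms inside $D$. We also prove that those logarithms are necessary when $K$ is at most polynomial in $d$ and $T\ge(d(d+K))^{1+\eta}$ for a fixed $\eta>0$. In that range, the minimax regret at confidence $1-\delta$ is $\Theta(\sqrt{KT(d\ln K\ln T+\ln(1/\delta))})$.

**Keywords:** contextual bandit, high-probability regret, minimax lower bound

## 1. Introduction

In the *contextual bandit problem*, a learner repeatedly sees a context, selects one of $K$ actions, and observes the reward of that action alone. Its regret is the reward it loses by not always selecting the action that suits the context best. A standard model, used for instance in news recommendation (Li et al., 2010), describes the visitor by a vector in $\mathbb R^d$ and gives each article its own unknown weight vector. Such a system is run only once, so we would like its regret to be small with high probability and not merely on average.

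Chou et al. (2014) studied this model with pseudo-rewards for the unselected actions. Their main theorem bounds the regret of SupLinPRUCB by $\mathcal O(\sqrt{dKT\ln^3(KT/\delta)})$, building on the layered scheme of Auer (2002) and Chu et al. (2011). Li et al. (2019) later sharpened the logarithms in the expected regret of that scheme. They also proved a nearly matching lower bound, but for a different model, in which each action carries a freely chosen feature vector. Their construction does not apply when all actions see the same context.

The layered scheme obtains high confidence by widening every confidence interval. It therefore pays for $\ln(1/\delta)$ once in each of the $d$ directions. The regression-based algorithm SquareCB (Foster and Rakhlin, 2020) pays for it only once, but its leading term is $K\sqrt{dT}$ instead of $\sqrt{dKT}$. This raises the question of whether one algorithm can have both advantages.

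We show that it can. Our algorithm, SupLinAudit, keeps its intervals narrow and accepts that some are wrong. With a small probability it *audits* an action, that is, selects it although its interval is already narrow. An estimate that is wrong in many iterations must then be wrong in many audits, and ridge regression cannot often be wrong on its own training sequence. The same argument permits much stronger regularization than usual, which removes the dimension from the bound when $d\ge\sqrt T$.

We complement the algorithm with two lower bounds. The first shows that its polynomial dependence on $d$, $K$, $T$ and $\ln(1/\delta)$ is optimal everywhere. The second shows that the factor $\sqrt{\ln K\ln T}$ is necessary in a wide range of parameters, even with a shared context. To our knowledge, neither the upper bound nor the second lower bound was known.

Section 2 sets up the problem and reviews earlier bounds. Section 3 derives SupLinAudit and its guarantee. Section 4 presents the lower bounds, Section 5 describes a variant with faster action selection, and Section 6 concludes.

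## 2. Preliminaries

Vectors and matrices are written in bold. We write $[N]=\{1,\dots,N\}$, $\|\mathbf x\|_{\mathbf M}=\sqrt{\mathbf x^\top\mathbf M\mathbf x}$ and $(z)_+=\max\{z,0\}$. Constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ are universal unless a subscript says otherwise. The notation $\tilde{\mathcal O}$ hides logarithms of $d$, $K$ and $T$, but not of $1/\delta$.

An *instance* has $K\ge2$ actions with weight vectors $\mathbf u_1,\dots,\mathbf u_K$, and contexts $\mathbf x_1,\dots,\mathbf x_T$. All these vectors lie in the unit ball of $\mathbb R^d$. The reward vectors $(r_{t,a})_{a\in[K]}\in[0,1]^K$ are independent over $t$, with means $\mu_{t,a}=\mathbf u_a^\top\mathbf x_t$. The contexts are arbitrary but fixed before play, as the layered analyses of Auer (2002), Chu et al. (2011) and Chou et al. (2014) also require.

In iteration $t$, the learner sees $\mathbf x_t$, selects $a_t$ and observes $r_{t,a_t}$. Let $a_t^*$ maximize $\mu_{t,a}$, and let $\mathrm{gap}_{t,a}=\mu_{t,a_t^*}-\mu_{t,a}\in[0,1]$. The regret and the pseudo-regret are

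$$\mathrm{regret}(T)=\sum_{t=1}^T(r_{t,a_t^*}-r_{t,a_t}),\qquad R_T=\sum_{t=1}^T\mathrm{gap}_{t,a_t}.$$

They have the same expectation. By Azuma's inequality, with probability at least $1-\delta$,

$$\mathrm{regret}(T)\le R_T+\sqrt{2T\ln(1/\delta)}.\tag{1}$$

Table 1 lists what existing methods give for this problem. Methods designed for a single weight vector are applied either to each action separately or to the stacked vector $(\mathbf u_1,\dots,\mathbf u_K)\in\mathbb R^{dK}$.

| Algorithm | Regret |
|---|---|
| SupLinPRUCB (Chou et al., 2014) | $\mathcal O(\sqrt{dKT\ln^3(KT/\delta)})$ |
| VCL-SupLinUCB (Li et al., 2019), in expectation | $\sqrt{dKT\ln K\ln T}\cdot\mathrm{poly}(\ln\ln(KT))$ |
| LinUCB with the confidence sets of Abbasi-Yadkori et al. (2011) | $\tilde{\mathcal O}(\sqrt{dKT(d+\ln(1/\delta))})$ |
| SquareCB (Foster and Rakhlin, 2020) | $\tilde{\mathcal O}(\sqrt{KT(\min\{dK,\sqrt{KT}\}+\ln(1/\delta))})$ |
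| SupLinAudit (Theorem 4) | $\tilde{\mathcal O}(\sqrt{KT(\min\{d,\sqrt T\}+\ln(1/\delta))})$ |

Table 1: Regret bounds with one weight vector per action.

The gain is polynomial in two regimes.

- If $d=K=\ln(1/\delta)$ and $T\ge d^3$, the earlier high-probability bounds are at least of order $d^{3/2}\sqrt T$, while ours is $\tilde{\mathcal O}(d\sqrt T)$.
- If $d\ge\sqrt{KT}$, the earlier bounds are at least of order $(KT)^{3/4}$, while ours is $\tilde{\mathcal O}(K^{1/2}T^{3/4})$ for constant $\delta$.

LinUCB and SquareCB also handle contexts that depend on past rewards, which we do not consider. Jin (2026) showed that such contexts make the model with a single weight vector polynomially harder.

## 3. Layered Elimination with Audits

SupLinAudit passes each context through layers $j=J,J-1,\dots,0$ of increasing accuracy. Each layer keeps one ridge regression per action and discards the actions that look clearly inferior. Given parameters $\epsilon\in(0,1]$ and $\kappa\ge1$, we set $J=\lfloor\log_2(1/\epsilon)\rfloor$ and

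$$\epsilon_j=2^j\epsilon,\qquad \beta_j=8\ln(8^jK),\qquad \rho_j^2=\frac{\epsilon_j^2}{\beta_j},\qquad p_j=\frac{\epsilon}{K\epsilon_j},\qquad \lambda_j=\frac1{\kappa\rho_j^2}.\tag{2}$$

Note that $\rho_j\le\epsilon_j\le1$ and $Kp_j\le1$. These choices answer three design questions.

**When to trust an estimate.** Layer $j$ aims at accuracy $\epsilon_j$, and trusts an estimate once its uncertainty term is at most $\rho_j$. The confidence parameter $\beta_j$ involves neither $T$ nor $\delta$. It is larger in the coarse layers, where errors cost more. Accuracy-dependent confidence levels were used by Auer and Ortner (2010) and Li et al. (2019). Our schedule, and the charging of a failure to the first layer that fails, parallel the analysis of Wang (2026) for a fixed action set. This device controls the cost of errors in expectation, but not its tail.

**How to limit the damage of a wrong estimate.** Before layer $j$ uses its estimates, it audits each remaining action with probability $p_j$. An action with gap $\Delta$ normally survives only in layers with $\epsilon_j=\Omega(\Delta)$, so it is audited with probability $\mathcal O(\epsilon/(K\Delta))$. This is a layered form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). The difference is that the sampling in a layer never depends on the rewards stored in that layer.

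**How much to regularize.** A large $\kappa$ makes the bias of every trusted estimate negligible. A small $\kappa$ allows some large biases but saves exploration. Audits limit errors from bias as well as from noise, so we are free to balance the two.

**Algorithm 1** SupLinAudit

1. Parameters: $\epsilon\in(0,1]$ and $\kappa\ge1$, with the quantities in (2).
2. Initialize $\mathbf Q_{j,a}:=\lambda_j\mathbf I_d$ and $\mathbf z_{j,a}:=\mathbf 0$ for $0\le j\le J$ and $a\in[K]$.
3. Let $c_{t,j}\in[K]\cup\{\bot\}$ be independent, with $\Pr[c_{t,j}=a]=p_j$ for each $a\in[K]$.
4. For $t=1,\dots,T$:
   - Observe $\mathbf x_t$ and set $A_{t,J}:=[K]$.
   - For $j=J,\dots,0$, until an action is selected:
     - *Explore.* If $\|\mathbf x_t\|_{\mathbf Q_{j,a}^{-1}}>\rho_j$ for some $a\in A_{t,j}$, select the first such $a$.
     - *Audit.* Otherwise, if $c_{t,j}\in A_{t,j}$, select $c_{t,j}$.
     - *Eliminate.* Otherwise, with $\hat\mu_{t,j,a}:=\mathbf x_t^\top\mathbf Q_{j,a}^{-1}\mathbf z_{j,a}$, set $A_{t,j-1}:=\{a\in A_{t,j}:\hat\mu_{t,j,a}\ge\max_{a'\in A_{t,j}}\hat\mu_{t,j,a'}-2\epsilon_j\}$.
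   - If no action has been selected, select the first action of $A_{t,-1}$.
   - Receive $r_{t,a_t}$. If $a_t$ was selected in a layer $j\ge0$, *store* the iteration there by adding $\mathbf x_t\mathbf x_t^\top$ to $\mathbf Q_{j,a_t}$ and $r_{t,a_t}\mathbf x_t$ to $\mathbf z_{j,a_t}$.

An iteration takes $\mathcal O(Kd^2(J+1))$ time.

For the analysis of $R_T$, we give each layer its own independent copy of all the rewards, and read a reward from the copy of the layer that stores it. This does not change the law of the selected actions. Let $\mathcal G_j$ be the $\sigma$-field generated by all the variables $c_{t,i}$ and by the copies of the layers $i>j$. We first check that audits preserve the independence property of Auer (2002).

**Lemma 1** *The iterations stored in layer $j$, their actions, and which of them are audits are all $\mathcal G_j$-measurable. Hence, given $\mathcal G_j$, the rewards stored in layer $j$ are independent, with means $\mu_{t,a_t}$.*

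**Proof** Suppose that for every $t$, both the event that iteration $t$ reaches layer $j$ and the set $A_{t,j}$ are $\mathcal G_j$-measurable. This is trivial for $j=J$. The Explore and Audit steps use only these objects, the contexts, $c_{t,j}$ and the matrices $\mathbf Q_{j,a}$. The matrices are determined by the earlier outcomes of the same two steps. Induction on $t$ therefore gives the claim for layer $j$. The Eliminate step additionally uses only the copy of layer $j$, so the supposition holds for $j-1$. ■

Next, we need the fact that online ridge regression amplifies the energy of the noise by at most a constant. Bounds of this type are due to Hassibi and Kailath (2001), and the identity in the proof can be found in Zhdanov and Kalnishkan (2013).

**Lemma 2** *Let $\lambda>0$ and $y_i=\mathbf x_i^\top\mathbf u+\xi_i$ for arbitrary $\mathbf u$, $\mathbf x_i$ and $\xi_i$, $i\in[n]$. Define*

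$$\mathbf Q_i=\lambda\mathbf I_d+\sum_{\tau\le i}\mathbf x_\tau\mathbf x_\tau^\top,\qquad \mathbf w_i=\mathbf Q_i^{-1}\sum_{\tau\le i}y_\tau\mathbf x_\tau,\qquad e_i=\mathbf x_i^\top(\mathbf w_{i-1}-\mathbf u).$$

*If $\|\mathbf x_i\|_{\mathbf Q_{i-1}^{-1}}\le1$ for every $i$ in a set $S\subseteq[n]$, then*

$$\Big(\sum_{i\in S}e_i^2\Big)^{1/2}\le\|\boldsymbol\xi\|+\sqrt{2\lambda\|\mathbf u\|^2+2\|\boldsymbol\xi\|^2}.$$

**Proof** Let $\Phi_i(\mathbf w)=\lambda\|\mathbf w\|^2+\sum_{\tau\le i}(y_\tau-\mathbf x_\tau^\top\mathbf w)^2$, so that $\Phi_i(\mathbf w)=\min\Phi_i+\|\mathbf w-\mathbf w_i\|_{\mathbf Q_i}^2$. Then

$$\min\Phi_i-\min\Phi_{i-1}=\min_{\mathbf w}\Big(\|\mathbf w-\mathbf w_{i-1}\|_{\mathbf Q_{i-1}}^2+(y_i-\mathbf x_i^\top\mathbf w)^2\Big)=\frac{(\xi_i-e_i)^2}{1+\|\mathbf x_i\|^2_{\mathbf Q_{i-1}^{-1}}}.$$

Summing gives $\sum_{i\in S}(\xi_i-e_i)^2\le2\Phi_n(\mathbf u)=2\lambda\|\mathbf u\|^2+2\|\boldsymbol\xi\|^2$. The triangle inequality completes the proof. ■

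Call $(t,j,a)$ a *mistake* if iteration $t$ reaches the Audit step of layer $j$, $a\in A_{t,j}$, and $|\hat\mu_{t,j,a}-\mu_{t,a}|>\epsilon_j$. Here $\hat\mu_{t,j,a}$ is the estimate at the start of iteration $t$, whether or not the algorithm computes it. Let $F_{t,j,a}$ be the indicator of a mistake, and define

$$W_t=\sum_{j,a}\epsilon_jF_{t,j,a},\qquad m=\ln(2K),\qquad \Gamma=\frac{Km}{\kappa\epsilon^2}\,\mathbb 1\{\kappa<4/\epsilon^2\}.$$

Earlier high-probability analyses of the layered scheme show that no mistake occurs. Our key lemma bounds the total weight of the mistakes instead.

**Lemma 3** *For any $\epsilon\in(0,1]$, $\kappa\ge1$ and $\delta\in(0,1)$, with probability at least $1-2\delta$,*

$$\sum_{t=1}^TW_t=\mathcal O\Big(T\epsilon+\frac K\epsilon\Big(\Gamma+\ln\frac e{\epsilon\delta}\Big)\Big).$$

**Proof** *Reduction to audited mistakes.* Let $X_{t,j}=\epsilon_j^2\sum_aF_{t,j,a}\mathbb 1\{c_{t,j}=a\}\in[0,1]$. Order the pairs $(t,j)$ by increasing $t$ and then by decreasing $j$. The indicators $F_{t,j,a}$ are determined before $c_{t,j}$ is revealed. Hence the conditional mean of $X_{t,j}$ given the past is

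$$\bar X_{t,j}=\frac\epsilon K\sum_a\epsilon_jF_{t,j,a}.$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, the running product of the factors $\exp(\bar X_{t,j}/2-X_{t,j})$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_tW_t\le\frac{2K}\epsilon\Big(\sum_{t,j}X_{t,j}+\ln\frac1\delta\Big).\tag{3}$$

Now fix $j$ and condition on $\mathcal G_j$. By Lemma 1, this fixes the set $S_j$ of audits in layer $j$ and all the matrices of that layer. For $t\in S_j$, let $\mathbf Q$ be the value of $\mathbf Q_{j,a_t}$ at the start of iteration $t$. Then $\hat\mu_{t,j,a_t}-\mu_{t,a_t}=b_t+\nu_t$, where

$$b_t=-\lambda_j\mathbf x_t^\top\mathbf Q^{-1}\mathbf u_{a_t},\qquad \nu_t=\sum_\tau(\mathbf x_t^\top\mathbf Q^{-1}\mathbf x_\tau)\,\xi_\tau,\qquad \xi_\tau=r_{\tau,a_\tau}-\mu_{\tau,a_\tau}.$$

The sum runs over the earlier iterations stored in layer $j$ with action $a_t$. A mistake forces $|b_t|>\epsilon_j/2$ or $|\nu_t|>\epsilon_j/2$. Therefore

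$$\sum_tX_{t,j}\le4\sum_{t\in S_j}b_t^2\,\mathbb 1\{|b_t|>\epsilon_j/2\}+16f_j^2,\qquad f_j=\Big(\sum_{t\in S_j}(|\nu_t|-\epsilon_j/4)_+^2\Big)^{1/2}.\tag{4}$$

*The bias.* Every audit has $\|\mathbf x_t\|_{\mathbf Q^{-1}}\le\rho_j\le1$. By the Cauchy–Schwarz inequality, $|b_t|\le\sqrt{\lambda_j}\rho_j=\kappa^{-1/2}$. So the first term in (4) vanishes if $\kappa\ge4/\epsilon^2$. In any case, Lemma 2 with $\boldsymbol\xi=\mathbf 0$, applied to each action, gives $\sum_{t\in S_j}b_t^2\le2K\lambda_j$. Since $\sum_j\beta_j4^{-j}=\mathcal O(m)$, the first terms of all layers add up to $\mathcal O(\Gamma)$.

*The noise.* The squared coefficients in $\nu_t$ sum to $\mathbf x_t^\top\mathbf Q^{-1}(\mathbf Q-\lambda_j\mathbf I_d)\mathbf Q^{-1}\mathbf x_t\le\rho_j^2$. Lemma 1 and Hoeffding's inequality give $\Pr[|\nu_t|>z\mid\mathcal G_j]\le2e^{-2z^2/\rho_j^2}$. Hence

$$\mathbb E[f_j^2\mid\mathcal G_j]\le T\int_0^\infty4z\,e^{-2(z+\epsilon_j/4)^2/\rho_j^2}\,dz\le T\rho_j^2e^{-\beta_j/8}\le2^{-j}\,\frac{T\epsilon^2}K.\tag{5}$$

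The vector $(\nu_t)_{t\in S_j}$ is a linear function of the noise stored in layer $j$. Different actions use disjoint noise coordinates, so Lemma 2 with $\mathbf u=\mathbf 0$ bounds the norm of this linear map by $1+\sqrt2<3$. Moreover, $f_j$ is the Euclidean distance from that vector to a cube. Thus $f_j$ is a convex, $3$-Lipschitz function of the stored rewards.

We use the following concentration inequality (Boucheron et al., 2013, Theorem 6.10): a convex, $1$-Lipschitz function $f$ of independent $[0,1]$-valued variables satisfies $\Pr[f>\mathbb Ef+z]\le e^{-z^2/2}$ for $z>0$. For $Z_j=(f_j-\mathbb E[f_j\mid\mathcal G_j])_+^2$, it gives $\Pr[Z_j>z\mid\mathcal G_j]\le e^{-z/18}$, and so $\mathbb E[e^{Z_j/36}\mid\mathcal G_j]\le2$.

Each $Z_i$ with $i>j$ is $\mathcal G_j$-measurable. Hence $\mathbb E\exp(\sum_jZ_j/36)\le2^{J+1}$. We combine Markov's inequality with (5) and $f_j^2\le2\mathbb E[f_j^2\mid\mathcal G_j]+2Z_j$. With probability at least $1-\delta$,

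$$\sum_jf_j^2\le\frac{4T\epsilon^2}K+72\ln\frac{2^{J+1}}\delta.$$

Since $2^J\le1/\epsilon$, substituting into (4) and (3) proves the lemma. ■

Lemma 3 is where $\ln(1/\delta)$ is separated from the dimension. It remains to count the exploration steps and to bound the cost of the audits, which we do in Appendix A. To state the result, let

$$\Lambda=e+\frac T{d(d+K)},\qquad D_1=dm\ln\Lambda,\quad\kappa_1=8\Lambda,\qquad D_2=\sqrt{Tm},\quad\kappa_2=1.$$

**Theorem 4** *Let $d,T\ge1$, $K\ge2$, $\delta\in(0,1)$ and $i\in\{1,2\}$. Run SupLinAudit with $\kappa=\kappa_i$ and $\epsilon^2=\min\{1,K(D_i+\ln(1/\delta))/T\}$. On every instance, with probability at least $1-\delta$, both $\mathrm{regret}(T)$ and $R_T$ are*

$$\mathcal O\Big(\sqrt{KT\big(D_i+\ln(1/\delta)\big)}\Big).$$

*With the tuning for $\delta=1/2$, the expected regret is $\mathcal O(\sqrt{KTD_i})$. The better choice of $i$ gives these bounds with $D=\min\{D_1,D_2\}$.*

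## 4. Lower Bounds

We now ask how much room Theorem 4 leaves. Both results below hold for randomized learners that know $d$, $K$, $T$ and $\delta$, and both use Bernoulli rewards. The first covers all parameter values.

**Theorem 5** *There is a universal $c>0$ with the following property. For all $d,T\ge1$, $K\ge2$, $\delta\le1/64$ and every learner, there is an instance on which, with probability greater than $\delta$,*

$$R_T\ge c\min\Big\{T,\ \sqrt{KT\big(\min\{d,\sqrt T\}+\ln(1/\delta)\big)}\Big\}.$$

The proof, in Appendix B, adapts standard multi-armed bandit arguments to the norm constraints. Together with the trivial bound $R_T\le T$, it shows that Theorem 4 is always optimal within a factor $\mathcal O(\sqrt{m\ln\Lambda})$. The second result concerns this factor.

**Theorem 6** *For every $\eta\in(0,1]$ there is $c_\eta>0$ with the following property. Let $d\ge4$, $2\le K\le\max\{2^{d/5},d^{1/\eta}\}$ and $T\ge(d(d+K))^{1+\eta}$. For every learner there is an instance on which, with probability greater than $1/64$,*

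$$R_T\ge c_\eta\sqrt{dKT\,\ln(\min\{d,K\})\,\ln T}.$$

The construction gives each action a random codeword and shows the codeword of one action as the context. That action is then the best one. To find it among $k$ candidates, the learner needs about $\ln k$ nats of information about its codeword, and it does not know in advance which action to study. This yields the first logarithm. The second comes from repeating the game at $\Omega_\eta(\ln T)$ scales, with extra coordinates that cancel the earlier scales.

Rescaling and recentering in this way is an idea of Li et al. (2019). Contexts correlated with the unknown parameter also drive the lower bound of Jin (2026), although there they depend on past rewards and here they are fixed in advance. The proof is in Appendix C.

Let $\mathcal R_\delta(d,K,T)$ be the infimum of those $z$ for which some learner has $\Pr[R_T>z]\le\delta$ on every instance. Theorems 4, 5 and 6 determine it up to constants.

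**Corollary 7** *Fix $\eta\in(0,1]$. If $d\ge4$, $2\le K\le d^{1/\eta}$, $T\ge(d(d+K))^{1+\eta}$ and $\delta\le1/64$, then*

$$\mathcal R_\delta(d,K,T)=\Theta_\eta\Big(\min\Big\{T,\ \sqrt{KT\big(d\ln K\ln T+\ln(1/\delta)\big)}\Big\}\Big).$$

## 5. A Variant with Fast Action Selection

Chou et al. (2014) pointed out that uncertainty terms dominate the time needed to select an action. Their variant LinPRGreedy drops these terms and was evaluated empirically, without a regret bound. SupLinAudit has an analogous variant that keeps a guarantee.

When $\kappa=1$, we always have $\|\mathbf x_t\|^2_{\mathbf Q_{j,a}^{-1}}\le1/\lambda_j=\rho_j^2$. The Explore step is then never triggered and can be deleted. With the vectors $\mathbf Q_{j,a}^{-1}\mathbf z_{j,a}$ cached, selecting an action takes $\mathcal O(Kd(J+1))$ time. Updating takes $\mathcal O(d^2)$ time, since at most one regression changes.

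By Theorem 4 with $i=2$, this variant has regret

$$\mathcal O\Big(K^{1/2}T^{3/4}\ln^{1/4}(2K)+\sqrt{KT\ln(1/\delta)}\Big)$$

with probability $1-\delta$, in every dimension. Dimension-free rates of order $T^{3/4}$ go back to Abe and Long (1999). For $d\ge\sqrt T$, Theorem 5 shows that no learner can improve on ours by more than a factor $\mathcal O(\ln^{1/4}(2K))$ whenever it is below $T$.

## 6. Conclusion

Random audits let layered elimination work with confidence intervals that sometimes fail. The resulting regret bound is additive in $\ln(1/\delta)$, saturates at dimension $\sqrt T$, and is optimal up to logarithms of $K$ and $T$ for all parameter values. In the range of Corollary 7, it is optimal up to a constant.

We have not determined the exact logarithms outside that range. The open cases include $K$ superpolynomial in $d$, horizons close to $d(d+K)$, and the factor $\ln^{1/4}(2K)$ for $d\ge\sqrt T$.

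## Appendix A. Proof of Theorem 4

We first relate gaps to mistakes. Put $\epsilon_{-1}=\epsilon/2$.

**Lemma 8** *If the set $A_{t,j}$ is formed, where $-1\le j\le J$, then every $a\in A_{t,j}$ has $\mathrm{gap}_{t,a}\le8\max\{\epsilon_j,W_t\}$.*

**Proof** Suppose that $a_t^*\in A_{t,l}$ and that layer $l$ eliminates without a mistake. Then $a_t^*$ survives, and every survivor has gap at most $4\epsilon_l=8\epsilon_{l-1}$. Also, all gaps are at most $1\le8\epsilon_J$.

Let $i$ be the largest layer above $j$ with a mistake in iteration $t$, and let $i=j$ if there is none. By induction from layer $J$, all actions in $A_{t,i}\supseteq A_{t,j}$ have gap at most $8\epsilon_i$. If $i>j$, then $\epsilon_i\le W_t$. ■

**Lemma 9** *Each action is selected by the Explore step of layer $j$ at most $4d\rho_j^{-2}\ln(5\kappa)$ times, and never if $\kappa=1$.*

**Proof** For $\kappa=1$, use $\|\mathbf x_t\|^2_{\mathbf Q_{j,a}^{-1}}\le1/\lambda_j=\rho_j^2$. In general, let $n$ be the number of such selections. Consider the matrix built from $\lambda_j\mathbf I_d$ and the contexts of these selections only. It is always dominated by $\mathbf Q_{j,a}$, so each selection multiplies its determinant by more than $1+\rho_j^2$. Its trace is at most $d\lambda_j+n$. Therefore

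$$n\rho_j^2/2\le n\ln(1+\rho_j^2)\le d\ln\big(1+n/(d\lambda_j)\big).$$

With $y=n\rho_j^2/d$, this reads $y\le2\ln(1+\kappa y)$. Since $1+\kappa y\le(1+4\kappa)(1+y/4)$, we get $y\le2\ln(5\kappa)+y/2$, which is the claim. ■

By Lemma 8, an iteration that selects from $A_{t,j}$ has gap at most $8W_t$ or at most $8\epsilon_j$. The iterations of the first kind cost at most $8\sum_tW_t$ in total. We split the others into three classes.

*Selections from $A_{t,-1}$.* These cost at most $4T\epsilon$.

*Exploration steps.* By Lemma 9, these cost nothing if $\kappa=1$. Otherwise they cost at most

$$32dK\ln(5\kappa)\sum_j\frac{\beta_j}{\epsilon_j}=\mathcal O\Big(\frac{dKm\ln(5\kappa)}\epsilon\Big).$$

*Audits.* Let $Y_t$ be the largest value of $\mathrm{gap}_{t,a}$ over the pairs $(j,a)$ with $c_{t,j}=a$ and $\mathrm{gap}_{t,a}\le8\epsilon_j$. Let $Y_t=0$ if there is no such pair. The remaining audits cost at most $\sum_tY_t$. The variables $Y_t\in[0,1]$ are independent, and a geometric sum gives

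$$\mathbb EY_t\le\sum_a\mathrm{gap}_{t,a}\sum_{j:\,8\epsilon_j\ge\mathrm{gap}_{t,a}}\frac\epsilon{K\epsilon_j}\le16\epsilon.$$

Since $\mathbb Ee^{Y_t}\le e^{2\mathbb EY_t}$, we have $\sum_tY_t\le32T\epsilon+\ln(1/\delta')$ with probability at least $1-\delta'$.

We add these costs and apply Lemma 3. For all $\epsilon$, $\kappa$ and $\delta'\in(0,1)$, with probability at least $1-3\delta'$,

$$R_T=\mathcal O\Big(T\epsilon+\frac K\epsilon\Big(U+\ln\frac1{\delta'}\Big)\Big),\qquad U=dm\ln(5\kappa)\mathbb 1\{\kappa>1\}+\Gamma+\ln\frac e\epsilon.\tag{6}$$

Now use the tuning of the theorem. If $\epsilon=1$, the claim follows because the regret is at most $T$. Otherwise $\epsilon^2\ge KD_i/T$ with $D_i\ge1$, and we check that $U=\mathcal O(D_i)$.

For $i=2$, the first term of $U$ vanishes. Also $\Gamma\le Tm/D_2=D_2$ and $\ln(1/\epsilon^2)\le\ln T\le2D_2$.

For $i=1$, the first term is $dm\ln(40\Lambda)\le5D_1$. If $K\ge d$, then $\kappa\ge4T/(dK)\ge4/\epsilon^2$, so $\Gamma=0$. If $K<d$, then $\kappa\ge4T/d^2$ and $\epsilon^2\ge Kdm/T$, so $\Gamma\le d/4$. Finally, $1/\epsilon^2\le T/K\le2d^2\Lambda$ gives $\ln(1/\epsilon^2)\le2d+\ln\Lambda\le3D_1$.

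Taking $\delta'=\delta/4$ in (6), and $\delta/4$ in (1), proves the high-probability bounds. Since (6) holds for every $\delta'$ with the parameters held fixed, integrating its tail proves the bound in expectation. ■

## Appendix B. Proof of Theorem 5

Here and in Appendix C, all means lie in $[1/4,3/4]$. For such means, the Bernoulli divergence satisfies

$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le6(p-p')^2.\tag{7}$$

It suffices to prove the bound for each of the two summands separately.

*The confidence term.* We use the standard two-instance argument (Lattimore and Szepesvári, 2020, Chapter 17). Let every context be the same unit vector, and let

$$\Delta^2=\min\Big\{\frac1{64},\ \frac{(K-1)\ln(1/(8\delta))}{24T}\Big\}.$$

In the first instance, action $1$ has mean $1/2+\Delta$ and the others have mean $1/2$. Some action $a\ne1$ is selected at most $T/(K-1)$ times in expectation. The second instance raises its mean to $1/2+2\Delta$. By (7), the laws of the two histories satisfy $\mathrm{KL}(\mathbb P\|\mathbb P')\le\ln(1/(8\delta))$.

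Let $E$ be the event that action $1$ is selected at most $T/2$ times. The Bretagnolle–Huber inequality gives

$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}\ge4\delta.$$

So on one of the instances, $R_T\ge T\Delta/2$ with probability at least $2\delta$. This suffices because $\ln(1/(8\delta))\ge\frac12\ln(1/\delta)$. It also covers the dimension term when $d=1$.

*The dimension term.* Let $d\ge2$, and set

$$q=\min\{d-1,\lfloor\sqrt T\rfloor\},\qquad n=\lfloor T/q\rfloor,\qquad\Delta^2=\tfrac1{96}\min\{1,Kq/T\}.$$

Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_q$. Phase $i\in[q]$ shows the context $(\mathbf e_0+\mathbf e_i)/\sqrt2$ for $n$ iterations. Leftover iterations show $\mathbf e_0/\sqrt2$.

Each phase has a target action $b_i$. Within each run of $\lfloor K/2\rfloor$ consecutive phases, the targets are drawn uniformly without replacement, and different runs are independent. Set

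$$\mathbf u_a=\mathbf e_0/\sqrt2+\sqrt2\,\Delta\sum_{i:\,b_i=a}\mathbf e_i.$$

An action is a target at most $1+3q/K$ times. Hence $\|\mathbf u_a\|^2\le\frac12+\frac1{48}(1+3q^2/T)\le1$.

In phase $i$, the target has mean $1/2+\Delta$ and all other actions have mean $1/2$. Given the earlier targets and history, $b_i$ is uniform on $K'\ge\max\{2,K/2\}$ actions. Following Auer et al. (2002), compare with a phase in which all means are $1/2$. By (7) and the inequalities of Pinsker and Jensen, the expected fraction of the phase spent on $b_i$ is at most

$$1/K'+\sqrt{3\Delta^2n/K'}\le3/4.$$

Thus $\mathbb ER_T\ge qn\Delta/4$, while $R_T\le qn\Delta$ always. It follows that $R_T\ge qn\Delta/8\ge T\Delta/16$ with probability at least $1/8$. Some fixed choice of the targets has the same property. ■

## Appendix C. Proof of Theorem 6

We may assume that $T$ exceeds a constant depending only on $\eta$. Otherwise $d$, $K$ and $T$ are all bounded in terms of $\eta$, and Theorem 5 with $\delta=1/64$ suffices.

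**Parameters.** We use $2^g$ groups of $k$ actions, and $B$ blocks of $s$ coordinates. Let $K_0$ be a sufficiently large constant depending on $\eta$.

If $K<K_0$, take $k=2$, $g=0$, $s=1$, $B=d-3$ and $\psi=1$.

If $K\ge K_0$, then $d$ is also large, and we take

$$k=2\Big\lfloor\frac{\min\{K,d/4\}}2\Big\rfloor,\quad g=\Big\lfloor\log_2\frac Kk\Big\rfloor,\quad s=\lceil k^{1-\eta/2}\rceil,\quad B=\Big\lfloor\frac d{2s}\Big\rfloor,\quad\psi=\ln\frac k{2s}.$$

We choose $K_0$ so that, in this case,

$$k\ge\min\{d,K\}/5,\qquad 1+g\le d/4,\qquad s\ge2,\qquad\psi\ge8,\qquad ke^{-s/8}\le1/4.$$

In both cases $1+g+k+Bs\le d$, $Bs\ge d/4$ and $\psi=\Omega_\eta(\ln\min\{d,K\})$. Also $N:=2^gk/2$ satisfies $N\le K/2$ and $N=\Omega_\eta(K)$. Define

$$L=\Big\lfloor\frac\eta{16}\log_{16}T\Big\rfloor,\qquad n=\Big\lfloor\frac T{BLN}\Big\rfloor,\qquad\Delta^2=\frac{s\psi}{10^4\,n},\qquad\sigma=16^L\Delta.$$

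The assumption on $T$ gives $d(d+K)\le T^{1-\eta/2}$. For large $T$, we therefore have $L\ge1$, $BLNn\ge T/2$ and $n\ge s$. In particular, $\Delta^2\le dK\psi L/T$.

If $K\ge K_0$, then $k\le\sqrt T$ gives $d^2K/s\le5d(d+K)k^{\eta/2}\le5T^{1-\eta/4}$. If $K<K_0$, then $d^2K/s\le K_0T^{1-\eta/2}$. Since $256^L\le T^{\eta/8}$, we obtain $\sigma^2d/s=\mathcal O_\eta(T^{-\eta/8}\ln^2T)$. So for large $T$,

$$\sigma\le\frac{\sqrt{s/d}}{32\ln T}.\tag{8}$$

**The random instance.** Index $2^gk$ of the actions by pairs $a=(\boldsymbol\gamma,p)\in\{\pm1\}^g\times[k]$, where $\boldsymbol\gamma$ names the group. For each such action, each block $h\in[B]$ and each level $\ell\in[L]$, draw an independent uniform *codeword* $\mathbf v_{h,\ell,a}\in\{\pm s^{-1/2}\}^s$. Set

$$\mathbf u_a=\Big(\frac1{\sqrt2},\ \frac{\boldsymbol\gamma}{4\sqrt g},\ \frac{\mathbf e_p}4,\ \frac{\boldsymbol\theta_{1,a}}{\sqrt B},\dots,\frac{\boldsymbol\theta_{B,a}}{\sqrt B}\Big),\qquad\boldsymbol\theta_{h,a}=\sum_{\ell=1}^L16^{-\ell}\mathbf v_{h,\ell,a}.$$

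Here $\mathbf e_p$ is a standard basis vector of $\mathbb R^k$, the second part is absent if $g=0$, and unused coordinates are zero. We have $\|\mathbf u_a\|^2\le\frac12+\frac18+\frac1{225}<1$. Every remaining action gets the weight vector $(2^{-3/2},0,\dots,0)$.

Time is divided into *stages* $(h,\ell)$, in lexicographic order. Each stage has $N$ *phases* of $n$ iterations. It visits the groups in a fixed order and spends $k/2$ phases on each. The *targets* of these phases are the first $k/2$ actions in a fresh, uniformly random ordering of the group.

A phase of stage $(h,\ell)$ with target $b$ in group $\boldsymbol\gamma$ *displays* the codeword $\mathbf v=\mathbf v_{h,\ell,b}$. This means that its context is

$$\mathbf x=\Big(\frac1{\sqrt2},\ \frac{\boldsymbol\gamma}{4\sqrt g},\ 4\mathbf o,\ \mathbf 0,\dots,\sqrt B\,16^\ell\Delta\mathbf v,\dots,\mathbf 0\Big),\qquad o_p=-\Delta\sum_{\ell'<\ell}16^{\ell-\ell'}\mathbf v^\top\mathbf v_{h,\ell',(\boldsymbol\gamma,p)},$$

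where the nonzero block is block $h$. Leftover iterations show $(1/\sqrt2,0,\dots,0)$. The whole instance is drawn before play.

**The means.** The offsets $o_p$ cancel the earlier levels. An action $a$ in the visited group therefore has mean

$$\mu_0+\Delta\sum_{\ell'\ge\ell}16^{\ell-\ell'}\mathbf v^\top\mathbf v_{h,\ell',a},\tag{9}$$

where $\mu_0=9/16$ if $g\ge1$ and $\mu_0=1/2$ if $g=0$.

An action in another group has mean between $7/16-2\sigma/15$ and $\mu_0-1/(8g)+2\sigma/15$. The latter is at most $\mu_0$, by (8) and $g\le2\ln T$. The remaining actions have mean $1/4$. So all means lie in $[1/4,3/4]$, whichever unit vector is displayed.

Call a phase *separated* if $\mathbf v^\top\mathbf v_{h,\ell,a}\le1/2$ for all $a\ne b$ in the visited group. By (9), in a separated phase every action other than $b$ has gap at least $(1-\frac12-\frac2{15})\Delta\ge\Delta/3$. Call a phase *costly* if it is separated and $b$ is selected at most $n/2$ times in it. A costly phase adds at least $n\Delta/6$ to $R_T$.

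**The norms of the contexts.** There are at most $2T$ codewords. By Hoeffding's inequality and a union bound, with probability at least $1-4/T$ all their pairwise inner products are at most $\omega=\sqrt{6\ln T/s}$ in absolute value. On this event $|o_p|\le\sigma\omega/15$, and (8) gives

$$\|\mathbf x\|^2\le\frac9{16}+\sigma^2(k\omega^2+B)\le\frac9{16}+\frac{7\sigma^2d\ln T}s\le1.$$

We extend the learner arbitrarily to contexts outside the unit ball. The interaction is then defined for every draw, and we discard the invalid draws only at the end.

**Lemma 10** *In every stage, the expected fraction of costly phases is at least $1/16$.*

**Proof** Fix a stage $(h,\ell)$ and a phase $i\in[N]$ in it, with target $b$. Write $\mathbf v_*=\mathbf v_{h,\ell,b}$. Let $\mathbb P$ be the true law. Let $\mathbb P'$ be the law obtained when phase $i$ displays a fresh uniform $\mathbf v\in\{\pm s^{-1/2}\}^s$ in place of $\mathbf v_*$.

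The weight vectors do not depend on the orderings. So under $\mathbb P'$, given the earlier targets, $b$ is uniform on more than $k/2$ actions. It is also independent of the codewords, of $\mathbf v$, and of the history up to the end of phase $i$.

Let $n_0=\lceil n/s\rceil\le2n/s$, and define the following variables.

- $Z$ consists of all orderings and all codewords other than $\mathbf v_*$.
- $H$ is the history before phase $i$.
- $H'$ is the history within phase $i$, stopped after the $n_0$-th selection of $b$ if there is one.

Let $\mathrm{KL}_i$ be the divergence of the law of $(Z,H,\mathbf v,H')$ under $\mathbb P$ from its law under $\mathbb P'$.

The pair $(Z,H)$ has the same law in both cases, and $\mathbf v_*$ is uniform and independent of $Z$. So in the chain rule, $(Z,H,\mathbf v)$ contributes the mutual information $I(\mathbf v_*;H\mid Z)$. Given $Z$ and $\mathbf v$, the actions other than $b$ have the same means under both laws. By (9), the conditional mean of $b$ differs by at most $2\Delta$, whatever has been observed. Hence (7) gives

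$$\mathrm{KL}_i\le I(\mathbf v_*;H\mid Z)+24n_0\Delta^2.\tag{10}$$

To bound the information term, let $P_{\mathbf v_*}$ be the law of $H$ given $Z$ and $\mathbf v_*$. Let $\mathbf v_*^{(q)}$ be $\mathbf v_*$ with coordinate $q$ flipped, and let $\mathbf v_{*,-q}$ denote the other coordinates. Independence of the coordinates and convexity of the divergence give

$$I(\mathbf v_*;H\mid Z)\le\sum_{q=1}^sI(v_{*,q};H\mid Z,\mathbf v_{*,-q})\le\frac12\sum_{q=1}^s\mathbb E\,\mathrm{KL}\big(P_{\mathbf v_*}\,\big\|\,P_{\mathbf v_*^{(q)}}\big).$$

The contexts before phase $i$ are functions of $Z$. A flip changes only the mean of $b$, and only in the stages $(h,\ell')$, where it changes it by $16^{\ell'-\ell}\cdot2\Delta/s$. Let $M_i$ count the selections of $b$ in the stages of block $h$ before phase $i$, with weight $256^{\ell'-\ell}$ for those at level $\ell'$. By (7),

$$I(\mathbf v_*;H\mid Z)\le\frac{12\Delta^2}s\,\mathbb EM_i.$$

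The $N$ targets of the stage are distinct. Hence $\sum_iM_i\le Nn\sum_{j\ge0}256^{-j}\le2Nn$ on every history. Averaging (10) over the phases yields

$$\frac1N\sum_{i=1}^N\mathrm{KL}_i\le\frac{72n\Delta^2}s\le\frac\psi{128}.\tag{11}$$

*Case $K\ge K_0$.* Let $E_i$ be the event that $b$ is selected at least $n_0$ times in phase $i$. It is determined by $(Z,H')$. At most $s$ actions can be selected that often, so $\mathbb P'(E_i)\le2s/k=e^{-\psi}$. The data-processing inequality gives $\mathrm{KL}_i\ge\psi\,\mathbb P(E_i)-\ln2$. By (11) and $\psi\ge8$, the average of $\mathbb P(E_i)$ over the phases is below $1/4$.

Outside $E_i$, the target is selected fewer than $n/s\le n/2$ times. By Hoeffding's inequality, a phase fails to be separated with probability at most $ke^{-s/8}\le1/4$. The expected fraction of costly phases is thus at least $1/2$.

*Case $K<K_0$.* Here $N=1$ and $n_0=n$, so being costly is determined by $(Z,\mathbf v,H')$. Under $\mathbb P'$, both codewords of the stage equal $-\mathbf v$ with probability $1/4$. At least one of the two actions is selected at most $n/2$ times, and $b$ is an independent uniform choice between the two. So the phase is costly with $\mathbb P'$-probability at least $1/8$. By (11) and Pinsker's inequality, its $\mathbb P$-probability is at least $1/8-1/16$. ■

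By Lemma 10, with probability at least $1/32$, at least a fraction $1/32$ of all $BLN$ phases are costly. In that event,

$$R_T\ge\frac{BLN}{32}\cdot\frac{n\Delta}6\ge\frac{T\Delta}{384}.$$

With probability at least $1/32-4/T>1/64$, this event occurs and the instance is valid. Hence some fixed valid instance has $R_T\ge T\Delta/384$ with probability greater than $1/64$. Finally,

$$T^2\Delta^2\ge10^{-4}\,T\cdot Bs\cdot N\cdot\psi L=\Omega_\eta\big(dKT\ln(\min\{d,K\})\ln T\big),$$

which proves Theorem 6. ■
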